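# The cost of unknown margins in copula regression with small additive noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Copula regression estimators, such as the one built on the Bernstein copula density, see the covariates only through their ranks. We determine what this costs when the noise level $\sigma$ is small. We consider additive noise, $d$ independent covariates with unknown continuous margins, and a regression function of Hölder smoothness $\beta\ge2$ on the copula scale. Uniformly in $0<\sigma\le1$, the minimax integrated squared error is of order
$$(\sigma^2/n)^{2\beta/(2\beta+d)}+n^{-2\beta/d}+\sigma/n+n^{-2}.$$
The last two terms disappear when the margins are known. Hence unknown margins leave the rate unchanged at every noise level if and only if $\beta\le d$. For Gaussian errors, in the range where $\sigma/n$ dominates, the optimal risk is $(\Lambda+o(1))\sigma/(2n)$. Here $\Lambda$ is a sum of $d$ arc lengths, equal to the total variation of the regression function when $d=1$. This is a lower bound at each individual regression function, and it is attained without knowing that function. Over dependent covariates with a copula density bounded above and below, the minimax rate is the same up to logarithmic factors.

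**Key words:** Copula regression; Bernstein estimator; ranks; small noise; minimax lower bound; exact constant.

## 1 Introduction

A regression function is determined by a copula and by marginal distributions, so it can be estimated through these ingredients. (Noh, El Ghouch, and Bouezmarni 2013) combine a parametric copula with empirical margins, and (Dette, Van Hecke, and Volgushev 2014) show that misspecification can then be severe. (Bouezmarni, Funke, and Camirand Lemyre 2014) use instead the Bernstein copula density estimator of degree $k$. They study the almost sure convergence and asymptotic normality of a split-sample version. Related estimators are treated in (Janssen, Swanepoel, and Veraverbeke 2016) and (Schärer and Trutschnig 2026).

With homoscedastic noise, the asymptotic variance given by (Bouezmarni, Funke, and Camirand Lemyre 2014) is proportional to $\sigma^2k^{d/2}/n$, and the bias is of order $1/k$. Balancing them suggests the squared error $(\sigma^2/n)^{4/(4+d)}$, as if the margins were known. Their theory concerns a fixed distribution, but their two main experiments use very little noise: $(n,\sigma)=(500,0.01)$ and $(100,0.05)$. We ask how far into the small-noise range the known-margin accuracy can be extended, by their estimator or by any other.

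At a fixed noise level, smoothing over ranks retains the usual rates for smooth functions; see (Yang 1981), (Stute 1984) and (Cai and Brown 1999). Ranks can even improve the estimation of a copula, see (Genest and Segers 2010). Rates that are explicit in $\sigma$, for observed design points, are given by (DeVore, Nowak, Parhi, Petrova, and Siegel 2025). (Kumar 2013) recovers a bandlimited function from ordered samples at unknown locations. The target there is the function on the unobserved scale, whereas ours is its value at a new covariate. We are not aware of earlier sharp results on the cost of ranks as a function of $\sigma$.

For independent covariates and smoothness $\beta\ge2$, we show that unknown margins add exactly $\sigma/n+n^{-2}$ to the order of the minimax risk. With one covariate and two derivatives, the rate $(\sigma^2/n)^{4/5}$ can therefore be extended down to $\sigma\asymp n^{-1/3}$ and no further. For Gaussian errors we also find the exact constant in the range where $\sigma/n$ dominates.

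Several tools are borrowed. The lower bound treats the order statistics as a hidden signal and applies the van Trees inequality, see (Gill and Levit 1995), in the spirit of the filtering bound of (Bobrovsky and Zakai 1976). For $d=1$, the constant is the one suggested by Kalman smoothing of a random walk. Ramsey's theorem is used to force order invariance as in (Moran, Snir, and Manber 1985). Our estimator combines sparse grids, see (Bungartz and Griebel 2004), with the multilevel recursion of (Wasilkowski and Woźniakowski 2007) and (Krieg 2019), which we adapt to the dependence between ranks.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 applies them to the model of the experiments mentioned above. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Regression estimators based on ranks

Let $X_0,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with continuous margins $F=(F_1,\dots,F_d)$, and put $U_{ij}=F_j(X_{ij})$. We observe $(X_i,Y_i)$ for $1\le i\le n$, where
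$$Y_i=g(U_i)+\sigma\varepsilon_i,\qquad 0<\sigma\le1. \tag{1}$$
The regression function is $m(x)=g(F_1(x_1),\dots,F_d(x_d))$. The risk of an estimator is
$$\mathcal R(\hat m;g,F)=\mathbb E\{\hat m(X_0)-m(X_0)\}^2 .$$

Put $N=n+1$ and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{0j},\dots,X_{nj}$. We call $\hat m$ *rank-based* if $\hat m(X_0)$ is a function of these ranks, of $Y_1,\dots,Y_n$, and possibly of an independent randomization. Its risk then does not depend on $F$. We write $\mathcal R_n^*(g,\sigma)$ for the smallest risk of a rank-based estimator that is allowed to know $g$, $\sigma$ and the error law.

The Bernstein estimator is
$$\hat m_n(x)=\frac1n\sum_{i=1}^nY_i\,c_{k,n}\big(F_{n0}(Y_i),F_{n1}(x_1),\dots,F_{nd}(x_d)\big), \tag{2}$$
where the $F_{nj}$ are the empirical margins and $c_{k,n}$ is the density of the Bernstein polynomial of the empirical copula. It is rank-based. So are its ratio and split-sample versions, for any global or local degree selected from the responses and the ranks.

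We now define a rank-based estimator with the optimal rate. For $\mathbf l\in\mathbb N_0^d$, let $\mathcal P_{\mathbf l}$ consist of the functions on $(0,1]^d$ that are polynomials of degree at most $\beta$ in each variable on every left-open dyadic box with sides $2^{-l_1},\dots,2^{-l_d}$. Fix $\kappa>1/d$ with $\kappa(d-1)<1$ and $\kappa(\beta-1)\ne1/2$. For an integer $J\ge0$, put
$$\nu_l=\lfloor\min\{\kappa(J-l),J/d\}\rfloor,\qquad \mathcal V_J=\sum_{j=1}^d\sum_{l=0}^J\mathcal P_{\mathbf l(j,l)},$$
where $\mathbf l(j,l)$ has $j$th entry $\max(l,\nu_l)$ and all other entries $\nu_l$. These spaces increase with $J$.

Next we split the sample according to residues of the ranks. Fix an integer $q\ge3$, and let $\xi_j=R_{0j}\bmod q$ and $t^*=\lfloor J/(2d)\rfloor$. Define disjoint subsets of $\{1,\dots,N\}$ by
$$A_{j,*}=\{s:s-\xi_j\equiv0 \bmod q\},\qquad A_{j,0}=\{s:s-\xi_j\not\equiv0,1 \bmod q\},$$
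$$A_{j,t}=\{s:s-\xi_j\equiv1+2^{t-1}q \bmod 2^tq\},\qquad 1\le t\le t^*.$$
Let $Z_i=R_i/N$, $S_t=\{i\ge1:R_i\in\prod_jA_{j,t}\}$ and $n_t=|S_t|$. Let $\lambda_t$ be the uniform law on $N^{-1}\prod_jA_{j,t}$. Put $J_t=J-2dt$, and let $K_t$ be the reproducing kernel of $\mathcal V_{J_t}$ for the inner product of $L^2(\lambda_t)$. Starting from $\hat f_{t^*+1}=0$, define
$$\hat f_t=\hat f_{t+1}+\frac1{n_t}\sum_{i\in S_t}\{Y_i-\hat f_{t+1}(Z_i)\}K_t(Z_i,\cdot),\qquad t=t^*,\dots,0. \tag{3}$$
Finally, put $w_0=1-2/q$ and $w_t=2^{-t}/q$ for $t\ge1$. Let $\Omega$ be the event that $n_t\ge(1-1/q)Nw_t^d$ for all $0\le t\le t^*$. We estimate $m(X_0)$ by $\hat f_0(Z_0)$ on $\Omega$, and by $0$ otherwise.

## 3 Main results

We work under the conditions below. All estimators may depend on $\sigma$, $\beta$ and $L$.

**Assumption A:**

(A.1) The $d$ covariates are mutually independent. This is automatic when $d=1$.

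(A.2) The errors are i.i.d., independent of the covariates, with mean zero and variance one. Their density $p$ is positive and continuously differentiable, and $I=\int p'^2/p<\infty$.

(A.3) $g\in\mathcal H=\mathcal H(\beta,L)$, with $\beta\ge2$ and $L>0$. That is, the partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$ on $[0,1]^d$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

When the margins are unknown, nothing is gained by looking beyond the ranks.

**Proposition 3.1.** *Assume (A.1) and (A.2), and let $g$ be continuous. Every estimator $\hat m$, rank-based or not, satisfies $\sup_F\mathcal R(\hat m;g,F)\ge\mathcal R_n^*(g,\sigma)$.* ■

For $g\in C^1([0,1]^d)$, define
$$a_j(t)=\Big\{\int(\partial_jg)^2\big|_{u_j=t}\,du_{-j}\Big\}^{1/2},\qquad \Lambda(g)=\sum_{j=1}^d\int_0^1a_j(t)\,dt .$$
The $j$th summand is the length of the curve $t\mapsto g|_{u_j=t}$ in $L^2([0,1]^{d-1})$. For $d=1$, $\Lambda(g)$ is the total variation of $m$.

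**Theorem 3.2.** *Assume (A.1) and (A.2), and let $g\in C^1([0,1]^d)$.*

*(i) If $\sigma=\sigma_n\to0$ and $n\sigma\to\infty$, then*
$$\liminf_{n\to\infty}\frac n\sigma\,\mathcal R_n^*(g,\sigma)\ge\frac{\Lambda(g)}{2\sqrt I}.$$

*(ii) If $g$ is not constant, there are $c>0$ and $n_0$ such that $\mathcal R_n^*(g,\sigma)\ge c(\sigma/n+n^{-2})$ for all $n\ge n_0$ and $0<\sigma\le1$.* ■

Let $\mathcal M_n(\sigma)=\inf_{\hat m}\sup_{g\in\mathcal H}\sup_F\mathcal R(\hat m;g,F)$, the infimum being over all estimators. Let $\mathcal M_n^0(\sigma)$ be the minimax risk when $F$ is known, and put
$$\psi_n(\sigma)=(\sigma^2/n)^{2\beta/(2\beta+d)}+n^{-2\beta/d}.$$

**Theorem 3.3.** *Under (A.1)–(A.3), for all large $n$ and uniformly in $0<\sigma\le1$,*
$$\mathcal M_n^0(\sigma)\asymp\psi_n(\sigma),\qquad \mathcal M_n(\sigma)\asymp\psi_n(\sigma)+\frac\sigma n+\frac1{n^2}. \tag{4}$$
*The second rate is attained by (3) with $q=3$ and a suitable $J$. If $\beta\le d$, the ratio $\mathcal M_n/\mathcal M_n^0$ is bounded uniformly in $\sigma$. If $\beta>d$, it tends to infinity if and only if $\sigma_n=o(n^{-d/(2\beta-d)})$.* ■

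The next theorem covers the range in which $\sigma/n$ dominates the other terms of (4).

**Theorem 3.4.** *Assume (A.1)–(A.3) and $\beta>d$. Let $n\sigma_n\to\infty$ and $\sigma_n=o(n^{-d/(2\beta-d)})$. There are rank-based estimators $\tilde m_n$, not depending on $g$, such that, uniformly in $g\in\mathcal H$ and $F$,*
$$\mathcal R(\tilde m_n;g,F)\le\{\Lambda(g)+o(1)\}\frac{\sigma_n}{2n}.$$
*Consequently, for Gaussian errors and each $g\in\mathcal H$,*
$$\mathcal R_n^*(g,\sigma_n)=\{\Lambda(g)+o(1)\}\frac{\sigma_n}{2n},\qquad \mathcal M_n(\sigma_n)\sim\frac{\sigma_n}{2n}\max_{\mathcal H}\Lambda .$$
■

**Proposition 3.5.** *Assume (A.2) and (A.3), and fix $c_0\ge1$. Let the supremum defining $\mathcal M_n$ also run over all covariate copula densities with $1/c_0\le c^X\le c_0$. Then the lower bound for $\mathcal M_n$ in (4) still holds, and the upper bound holds up to a fixed power of $\log n$.* ■

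**Remark 1.** Theorem 3.2 applies to the Bernstein estimator (2) at each individual $g$ and $F$. No choice of degree, bias correction or boundary correction based on the ranks and responses can avoid it. ■

**Remark 2.** The lower bound also applies when the copula density is smooth on the closed cube, as assumed by (Bouezmarni, Funke, and Camirand Lemyre 2014). Let $\sigma\varepsilon$ be logistic with scale $s$ and c.d.f. $H$. Given $U=u$, the variable $H(Y)$ has density $\gamma/(1-t+t\gamma)^2$ on $[0,1]$, where $\gamma=e^{-g(u)/s}$. Hence the copula density of $(Y,X)$ is $C^2$ whenever $g$ is. This smoothness is not uniform in $\sigma$, so there is no conflict with results for a fixed distribution. ■

## 4 The parabola model

The two experiments mentioned in the Introduction use $d=1$, Gaussian errors and $g(u)=(u-1/2)^2$. Here $\Lambda(g)=1/2$, and $g\in\mathcal H(\beta,2)$ for every $\beta\ge2$. Take $\sigma=n^{-a}$ with $0<a<1$. Theorem 3.4, with $\beta$ large, gives
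$$\mathcal R_n^*(g,\sigma)\sim\frac{\sigma}{4n}.$$

With the margin known, an estimator that uses only two derivatives has risk $O(n^{-4(1+2a)/5})$. For $a>1/3$, every Bernstein copula estimator is therefore worse by a factor of order at least $n^{(3a-1)/5}$.

Both experiments have $n\sigma=5$. Along $\sigma=5/n$, the best rank-based risk is of exact order $n^{-2}$, against $O(n^{-12/5})$ with a known margin. These statements are asymptotic and do not contradict the reported finite-sample comparisons.

## 5 Conclusion

For additive noise, independent covariates and $\beta\ge2$, unknown margins add $\sigma/n+n^{-2}$ to the minimax rate. When $\sigma/n$ dominates and the errors are Gaussian, its coefficient is $\Lambda(g)/2$. We have not determined the exact constant for non-Gaussian errors or dependent covariates, nor the exact small-noise risk of (2) itself. Adaptation to $\sigma$ and $\beta$ also remains open.

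## Appendix

## 6 Auxiliary lemmas and proofs

We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $\|\cdot\|_t$ for the norm of $L^2(\lambda_t)$. In the upper bounds, $c$ and $C$ depend only on $d,\beta,L,\kappa$ (and $c_0$), while $c_q$ and $C_q$ may also depend on $q$.

Let $T_{j,1}<\dots<T_{j,N}$ be the order statistics of $U_{0j},\dots,U_{nj}$, with $T_{j,0}=0$ and $T_{j,N+1}=1$. Under (A.1), the $d$ vectors $T_j$, the $d$ uniform rank permutations and the errors are mutually independent. Put
$$f(z)=g(T_{1,\lceil Nz_1\rceil},\dots,T_{d,\lceil Nz_d\rceil}),$$
so that $g(U_i)=f(Z_i)$. For $x\in(0,1]$, let $\tau(x)=\lceil Nx\rceil/(N+1)$ and $\Delta_j(x)=T_{j,\lceil Nx\rceil}-\tau(x)$. Then $|\tau(x)-x|\le1/N$. The process $\Delta_j$ is centered and has the covariance of $(N+2)^{-1/2}B_j\circ\tau$, where $B_j$ is a Brownian bridge. Its values and increments are centered beta variables, so
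$$\mathbb E\Delta_j(x)^4\le CN^{-2},\qquad \mathbb E\{\Delta_j(x)-\Delta_j(x')\}^4\le CN^{-2}(|x-x'|+1/N)^2. \tag{5}$$
For $g\in\mathcal H$ the gradient is Lipschitz, and Taylor's formula gives
$$f=g+G_g+r,\qquad G_g(z)=\sum_j\partial_jg(z)\Delta_j(z_j),\qquad \sup_z\mathbb E\,r(z)^2\le CN^{-2}. \tag{6}$$

**Lemma 1.** *Let $2^J\le N$ and $\rho_J=2^{-2\beta J/d}+2^{-J}/N$.*

*(a) For $v\in\mathcal V_J$, $\sup v^2\le C2^J\|v\|^2$. Also $\dim\mathcal V_J\le C2^J$.*

*(b) For $g\in\mathcal H$ there is $f_J\in\mathcal V_J$, random only through $T$, with $\sup_z\mathbb E\{f(z)-f_J(z)\}^2\le C\rho_J$.*

*(c) If $\beta>d$, there is $\vartheta>0$ such that every $h\in\mathcal H-\mathcal H$ satisfies*
$$\{\mathbb E\operatorname{dist}(G_h,\mathcal V_J)^4\}^{1/4}\le C\|\nabla h\|_\infty^\vartheta(2^{-J}/N)^{1/2}.$$

**Proof.** (a) The summands of $\mathcal V_J$ with $l\le\nu_l$ are contained in the one with $l=0$, which has at most $2^J$ boxes. Each other summand has at most $2^J2^{-(1-\kappa(d-1))(J-l)}$ boxes, and these numbers sum to $O(2^J)$.

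The orthogonal projections onto the $\mathcal P_{\mathbf l}$ commute, being tensor products of nested projections. Hence the projection onto a sum of such spaces is dominated by the sum of the projections. The diagonal of each projection kernel is at most $C$ times the number of boxes. Thus the kernel of $\mathcal V_J$ has diagonal at most $C2^J$, which gives both claims.

(b) Let $x^{(l)}=2^{-l}\lceil2^lx\rceil$. Put $\delta_{j,0}=\Delta_j(1)$ and $\delta_{j,l}(z)=\Delta_j(z_j^{(l)})-\Delta_j(z_j^{(l-1)})$. Let $Q_\nu$ be the orthogonal projection onto $\mathcal P_{(\nu,\dots,\nu)}$, which is bounded in the supremum norm uniformly in $\nu$. For $h\in\mathcal H-\mathcal H$, the function
$$G_{h,J}=\sum_j\sum_{l=0}^J(Q_{\nu_l}\partial_jh)\,\delta_{j,l}$$
belongs to $\mathcal V_J$. By (5) and Minkowski's inequality, for every $z$,
$$\{\mathbb E(G_h-G_{h,J})^4(z)\}^{1/4}\le\frac C{\sqrt N}\sum_{l=0}^J2^{-l/2}\min\{\|\nabla h\|_\infty,2^{-\nu_l(\beta-1)}\}. \tag{7}$$
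The contribution of $\Delta_j(z_j)-\Delta_j(z_j^{(J)})$ is absorbed by the term $l=J$, because $\nu_J=0$.

Now $2^{-\nu_l(\beta-1)}\le C\{2^{-\kappa(\beta-1)(J-l)}+2^{-J(\beta-1)/d}\}$. Since $\kappa(\beta-1)\neq1/2$ and $\kappa>1/d$, the sum in (7) is at most $C\{2^{-J/2}+2^{-J(\beta-1)/d}\}$. If $d=1$, the second term is at most the first. If $d\ge2$, we use $N^{-1/2}\le2^{-J/d}$. In both cases (7) is at most $C\rho_J^{1/2}$. By (6), we may take $f_J=Q_{\nu_0}g+G_{g,J}$.

(c) Here $s=(\beta-1)/d>1/2$, and $\nu_l\ge(J-l)/d-1$. Choose $\vartheta>0$ with $(1-\vartheta)s>1/2$. The minimum in (7) is at most $C\|\nabla h\|_\infty^\vartheta2^{-(1-\vartheta)s(J-l)}$, and summation gives the claim. ■

Let $\mathcal L$ be the $\sigma$-field generated by $\xi$ and all indicators $\mathbb 1(R_{ij}\in A_{j,t})$, including $i=0$ and $t=*$. We write $\mathbb E_{\mathcal L}$ for the conditional expectation.

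**Lemma 2.** *Assume (A.1)–(A.3) and $2^J\le c_qN$, with $c_q$ small enough. Then $\mathbb P(\Omega^c)\le C_qe^{-c_q\sqrt N}$, and the following hold on $\Omega$.*

*(a) For $t=0,1$, $\ \mathbb E_{\mathcal L}\|\hat f_t-f\|^2\le C\rho_J+C_q\sigma^22^J/N$.*

*(b) We have $\hat f_0=f+\zeta+r'$, with $\mathbb E_{\mathcal L}\|r'\|^2\le C\rho_J+C_q\sigma^2(2^J/N)^2$. Given $\mathcal L$, $\zeta$ is centered and independent of $(T,\hat f_1)$. Its covariance operator is at most $(1+C/q+Cq2^J/N)\sigma^2/N$ times the identity.*

*(c) If $v\in\mathcal V_J$ is computed from $\mathcal L$ and the pairs $(Z_i,Y_i)$, $i\in\bigcup_{t=0}^{t^*}S_t$, then*
$$[\mathbb E_{\mathcal L}\{v(Z_0)-f(Z_0)\}^2]^{1/2}\le(1+Cq2^J/N)\,[\mathbb E_{\mathcal L}\|v-f\|^2]^{1/2}+C\rho_J^{1/2}.$$

**Proof.** Given $R_0$, the set $S_t$ is the intersection of $d$ independent uniform subsets of $\{1,\dots,n\}$ of sizes $Nw_t+O(q)$. Moreover $Nw_t^d\ge c_q\sqrt N$. The Chernoff bound for hypergeometric variables (Hoeffding 1963), applied $d-1$ times, and a union bound over $t$ control $\mathbb P(\Omega^c)$.

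*Equivalence of norms.* Each margin of $\lambda_t$ is within Kolmogorov distance $C2^tq/N$ of the uniform law. If $v$ is a univariate piecewise polynomial of level $J_t$, the total variation of $v^2$, jumps included, is at most $C2^{J_t}\|v\|^2$. Integrating by parts, one coordinate at a time, gives
$$\big|\|v\|_t^2-\|v\|^2\big|\le Cq2^JN^{-1}\|v\|^2,\qquad v\in\mathcal V_{J_t}. \tag{8}$$
The same holds for $\lambda_*$ on $\mathcal V_J$. In particular $K_t$ is well defined, and $K_t(z,z)\le C2^{J_t}$ by Lemma 1(a).

*Conditional independence.* Given $\mathcal L$, the ranks are assigned by independent uniform bijections within each class $A_{j,t}$. Therefore $T$, the errors, $Z_0$ and the families $(Z_i)_{i\in S_t}$, $0\le t\le t^*$, are independent, and $Z_0\sim\lambda_*$. Part (c) follows by inserting $f_J$ and using (8) and Lemma 1(b).

Within $S_t$, each coordinate is drawn independently, without replacement, from $A_{j,t}/N$. Let $h=\sum_{E\subset\{1,\dots,d\}}h_E$ be the orthogonal ANOVA decomposition of a function in $L^2(\lambda_t)$. As for Latin hypercube samples, see (Stein 1987), distinct $i,i'\in S_t$ satisfy
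$$\operatorname{Cov}_{\mathcal L}\{h(Z_i),h(Z_{i'})\}=\sum_{E\ne\emptyset}\|h_E\|_t^2\prod_{j\in E}\frac{-1}{|A_{j,t}|-1}.$$
Since $|A_{j,t}|\ge n_t$, we obtain
$$\operatorname{Var}_{\mathcal L}\Big\{n_t^{-1}\sum_{i\in S_t}h(Z_i)\Big\}\le2\|h\|_t^2/n_t. \tag{9}$$

*The recursion.* Let $P_t$ be the $L^2(\lambda_t)$ projection onto $\mathcal V_{J_t}$. Since $\hat f_{t+1}\in\mathcal V_{J_t}$, (3) can be written as
$$\hat f_t=P_tf+M_t+\zeta_t,\qquad \zeta_t=\frac\sigma{n_t}\sum_{i\in S_t}\varepsilon_iK_t(Z_i,\cdot),$$
where $M_t$ is the centered sample mean of $(f-\hat f_{t+1})(Z_i)K_t(Z_i,\cdot)$. Put $e_t=\mathbb E_{\mathcal L}\|\hat f_t-f\|^2$. Inserting $f_{J_t}$ and using (8), we get
$$\mathbb E_{\mathcal L}\|P_tf-f\|^2\le C\rho_{J_t},\qquad \mathbb E_{\mathcal L}\|f-\hat f_{t+1}\|_t^2\le C(\rho_{J_t}+e_{t+1}).$$
Given $T$ and $\hat f_{t+1}$, apply (9) to $(f-\hat f_{t+1})\phi$, and sum over $\phi$ in a $\lambda_t$-orthonormal basis of $\mathcal V_{J_t}$. On $\Omega$ we have $2^{J_t}/n_t\le C_q2^J/N$, so
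$$\mathbb E_{\mathcal L}\|M_t\|^2\le C_q\frac{2^J}N(\rho_{J_t}+e_{t+1}),\qquad \mathbb E_{\mathcal L}\|\zeta_t\|^2\le C_q\frac{2^J}N\sigma^2. \tag{10}$$
With $\Gamma=2^{4\beta+2d}$ we have $\rho_{J_t}\le\Gamma^t\rho_J$. For $c_q$ small enough, it follows that
$$e_t\le C\Gamma^t\rho_J+C_q\sigma^22^J/N+e_{t+1}/(2\Gamma).$$
Also $e_{t^*+1}\le L^2\le C\Gamma^{t^*}\rho_J$, because $J_{t^*}<2d$. Downward induction gives (a).

For (b), take $\zeta=\zeta_0$ and $r'=P_0f-f+M_0$, and use (10) and (a). The coefficients of $\zeta$ in a $\lambda_0$-orthonormal basis are uncorrelated with variance $\sigma^2/n_0$. The covariance bound follows from (8) and $N/n_0\le1+C/q$. ■

**Proof of Proposition 3.1.** We may assume that $\hat m$ is non-randomized and bounded by $\|g\|_\infty$. Write $H[s]$ for the $s$th smallest element of a set $H$. Let $E=(E_1,\dots,E_d)$ be a tuple of $N$-subsets of $\mathbb N$. Define a rank-based estimator $\hat m_E$ by running $\hat m$ on the artificial covariates $E_j[R_{ij}]+\omega_{ij}$, where the $\omega_{ij}$ are independent and uniform on $(0,1)$.

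Fix $M\ge N$. For an array $\alpha\in\{1,\dots,M\}^{N\times d}$ without ties in any column, let $\ell(E,\alpha)$ be the mean squared error of $\hat m_E$ when $U=\alpha/M$. Colour $E$ by the vector $(\lfloor M\ell(E,\alpha)\rfloor)_\alpha$, which takes finitely many values. By the product Ramsey theorem (Graham, Rothschild, and Spencer 1990, Section 5.1), there are $M$-subsets $H_1,\dots,H_d$ of $\mathbb N$ such that all tuples with $E_j\subset H_j$ have the same colour. Fix one such tuple $E^0$.

Let $F_j$ be the uniform law on $H_j+(0,1)$. Then $X_{ij}=H_j[\alpha_{ij}]+\omega_{ij}$, where $\alpha_{ij}=\lceil MU_{ij}\rceil$ and the $\omega_{ij}$ are uniform and independent of $\alpha$.

Let $M\to\infty$ with $n$ and $\sigma$ fixed. Ties in $\alpha$ have probability $o(1)$, and we set $\ell=0$ on them. Replacing $g(U_i)$ by $g(\alpha_i/M)$ in the responses and in the target changes the risk by $o(1)$, uniformly over margins and over estimators bounded by $\|g\|_\infty$. This follows from the uniform continuity of $g$ and the $L^1$ continuity of translations of $p$. With $E_j(\alpha)=\{H_j[\alpha_{ij}]:0\le i\le n\}$, we conclude that
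$$\mathcal R(\hat m;g,F)=\mathbb E\,\ell(E(\alpha),\alpha)+o(1)=\mathbb E\,\ell(E^0,\alpha)+o(1)\ge\mathcal R_n^*(g,\sigma)-o(1).$$
■

**Proof of Theorem 3.2.** Let $\hat m$ be rank-based and, without loss, bounded. For $u\in(0,1)^d$, let $\mathbb E_u$ denote expectation given $R_{0j}=\lceil Nu_j\rceil$ for all $j$. The risk is $\int\mathcal E_n(u)\,du$, where $\mathcal E_n(u)=\mathbb E_u\{\hat m(X_0)-g(U_0)\}^2$. Suppose first that $N\sigma\to\infty$.

Fix an integer $b\ge4$. Take knots $0=s_0<\dots<s_M=N+1$ with gaps $b$, except that the last gap lies in $[b,2b)$. Put $\theta_{j,l}=T_{j,s_l}$, and for $s_{l-1}<s\le s_l$ write
$$T_{j,s}=(1-V_{j,s})\theta_{j,l-1}+V_{j,s}\theta_{j,l}.$$
The array $\theta$ is independent of $(R,V)$. Its density is
$$\varpi(\theta)\propto\prod_{j,l}(\theta_{j,l}-\theta_{j,l-1})_+^{s_l-s_{l-1}-1},$$
which is $C^2$ with compact support.

Choose $\varphi_1,\dots,\varphi_d\in C_c^\infty(\mathbb R)$, not all zero, such that $u_j+\sigma\operatorname{supp}\varphi_j$ eventually stays in a compact subset of $(0,1)$. Put $v_{j,l}=\varphi_j\{(s_l-Nu_j)/(N\sigma)\}$. For large $n$, this vanishes at both ends of the first and last gaps. Let $\partial_v$ denote differentiation with respect to $\theta$ in the direction $v$, with $(R,V)$ fixed. Then
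$$\partial_vU_{ij}=\varphi_j\Big(\frac{R_{ij}-Nu_j}{N\sigma}\Big)+O\Big(\frac1{N\sigma}\Big), \tag{11}$$
and $\partial_vU_{ij}=0$ unless $|R_{ij}-Nu_j|=O(N\sigma)$.

Let $S$ be the derivative $\partial_v$ of the log density of $(\theta,Y)$ given $(R,V)$. Integration by parts in $\theta$ gives $\mathbb E_u[\{\hat m(X_0)-g(U_0)\}S]=\mathbb E_u\partial_vg(U_0)$. Hence
$$\mathcal E_n(u)\ge\frac{\{\mathbb E_u\partial_vg(U_0)\}^2}{\mathbb E_uS^2},\qquad \mathbb E_uS^2=\mathbb E(\partial_v\log\varpi)^2+\frac{nI}{\sigma^2}\mathbb E_u\{\partial_vg(U_1)\}^2. \tag{12}$$

A Beta$(b,N+1-b)$ variable has moment of order $-2$ equal to $N(N-1)/\{(b-1)(b-2)\}$. Therefore
$$\mathbb E(\partial_v\log\varpi)^2=-\mathbb E\,\partial_v^2\log\varpi=\frac{N(N-1)}{b-2}\sum_{j,l}(v_{j,l}-v_{j,l-1})^2\sim\frac b{b-2}\,\frac N\sigma\sum_j\int\varphi_j'^2 .$$

We have $\max_{j,s}|T_{j,s}-s/N|\to0$ in probability. By (11), $\mathbb E_u\partial_vg(U_0)\to\sum_j\partial_jg(u)\varphi_j(0)$. Under $\mathbb E_u$, the $R_{1j}$ are independent of each other and of $T$, and each is uniform on the ranks other than $R_{0j}$. Thus $\mathbb E_u\{\partial_vg(U_1)\}^2=O(\sigma)$. If $\sigma\to0$, the cross terms between coordinates are $O(\sigma^2)$, and Riemann sums give
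$$\mathbb E_u\{\partial_vg(U_1)\}^2=\sigma\Big\{\sum_ja_j(u_j)^2\int\varphi_j^2+o(1)\Big\}.$$

(i) Insert these limits in (12), and then let $b\to\infty$. With $\gamma_j=\sqrt I\,a_j(u_j)$,
$$\liminf\frac N\sigma\mathcal E_n(u)\ge\frac{\{\sum_j\partial_jg(u)\varphi_j(0)\}^2}{\sum_j\int(\varphi_j'^2+\gamma_j^2\varphi_j^2)}.$$
By density, this holds for $\varphi_j\in H^1(\mathbb R)$. If $\gamma_j=0$, then $\partial_jg(u)=0$ and we take $\varphi_j=0$. Otherwise take $\varphi_j(x)=\partial_jg(u)e^{-\gamma_j|x|}/(2\gamma_j)$. This gives the lower bound
$$\sum_{j:\gamma_j>0}\frac{\{\partial_jg(u)\}^2}{2\gamma_j},$$
which is trivially valid also when $\nabla g(u)=0$. Its integral is $\Lambda(g)/(2\sqrt I)$, and Fatou's lemma proves (i).

(ii) By passing to subsequences, it suffices to treat the cases $N\sigma\to\infty$ and $N\sigma=O(1)$. Fix $u$ and $j$ with $\partial_jg(u)\ne0$. Such points $u$ form a set of positive measure.

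In the first case, take $\varphi_j$ with small support and $\varphi_j(0)=1$, and the other functions zero. Then $\mathbb E_uS^2=O(N/\sigma)$, so $\liminf(N/\sigma)\mathcal E_n(u)>0$.

In the second case, reveal the errors and all entries of $U$ except $U_{0j}$. Given these and the ranks, $U_{0j}$ is uniform on $(T_{j,s-1},T_{j,s+1})$, where $s=\lceil Nu_j\rceil$. The length of this interval, multiplied by $N$, converges in law to a Gamma$(2)$ variable. Hence $\liminf N^2\mathcal E_n(u)\ge\{\partial_jg(u)\}^2/2$.

Fatou's lemma concludes both cases. ■

**Proof of Theorem 3.3.** *Upper bounds.* Put $D=2^J$ and $D_1=(n/\sigma^2)^{d/(2\beta+d)}$. By Lemma 2(a) and (c) with $q=3$, the risk of (3) is at most
$$C\{D^{-2\beta/d}+(nD)^{-1}+\sigma^2D/n\},\qquad D\le c_3N.$$
Let $D$ be the largest power of two not exceeding $\min\{c_3N,\max(D_1,1/\sigma)\}$. This gives the upper bound for $\mathcal M_n$.

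With known margins, run (3) with $Z_i=U_i$, Lebesgue measure in place of $\lambda_t$, and disjoint deterministic sets $S_t$ of sizes $\lceil2Nw_t^d/3\rceil$. The same recursion applies with $f=g$ and $\rho_J=D^{-2\beta/d}$. Taking $D\asymp\min(c_3N,D_1)$ gives $\mathcal M_n^0\le C\psi_n$.

*Lower bounds.* Let $M=\lceil\min(n,D_1)^{1/d}\rceil$. Place a smooth bump of height $\pm cM^{-\beta}$ in each of the $M^d$ cubes of side $1/M$, with $c$ so small that all resulting functions lie in $\mathcal H$. Since $\int\{\sqrt{p(y)}-\sqrt{p(y-a)}\}^2dy\le Ia^2/4$, changing one sign moves the law of one observation by a squared Hellinger distance of at most
$$M^{-d}\min\{2,\,CIM^{-2\beta}/\sigma^2\}=O(1/n).$$
Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives $\mathcal M_n\ge\mathcal M_n^0\ge cM^{-2\beta}\ge c\psi_n$. Proposition 3.1 and Theorem 3.2(ii), at one non-constant $g\in\mathcal H$, give $\mathcal M_n\ge c(\sigma/n+n^{-2})$.

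*Comparison.* Let $\beta\le d$. Then $n^{-2}\le\psi_n$, which also controls $\sigma/n$ when $\sigma\le1/n$. When $\sigma\ge1/n$, we have $\sigma/n\le(\sigma^2/n)^{2/3}\le\psi_n$.

Let $\beta>d$. Then $n^{-2\beta/d}=o(n^{-2})$ and $n^{-d/(2\beta-d)}\ge1/n$. The claim follows from
$$\frac{\sigma/n}{(\sigma^2/n)^{2\beta/(2\beta+d)}}=(n\sigma^{2\beta/d-1})^{-d/(2\beta+d)}.$$
■

**Proof of Theorem 3.4.** We undersmooth in (3) and then apply a Wiener filter. Fix $\eta\in(0,1/3)$. Let $q=\lceil1/\eta\rceil$, and let $2^J$ and $2^{J'}$ be the largest powers of two not exceeding $1/(\eta\sigma)$ and $\eta/\sigma$, respectively. Below, $C$ does not depend on $\eta$. The symbols $o$ and $O$ refer to $n\to\infty$ with $\eta$ fixed, uniformly over $\mathcal H$ and on $\Omega$.

The assumptions give $2^J/N\to0$ and $N^{-2}+2^{-2\beta J'/d}=o(\sigma/N)$. Thus, by Lemma 2(b),
$$\rho_J+\mathbb E_{\mathcal L}\|r'\|^2\le\{C\eta+o(1)\}\sigma/N. \tag{13}$$

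For $h\in\mathcal H$, let $\Sigma_j$ be the covariance operator of $\partial_jh(z)B_j(z_j)$ in $L^2$, and put $\Sigma=\sum_j\Sigma_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_{J'}$, and define
$$\Sigma'=(1-\Pi)\Sigma(1-\Pi),\qquad \mathcal W_h=\Pi+\Sigma'(\Sigma'+\sigma^2)^{-1}.$$
Then $0\le\mathcal W_h\le1$, and $1-\mathcal W_h$ vanishes on $\mathcal V_{J'}$. We bound the trace of $\mathcal W_h$ in Section 6.1, bound its risk in Section 6.2, and select $h$ from the data in Section 6.3.

### 6.1 Asymptotic bound for the trace of $\mathcal W_h$

Compression does not increase eigenvalues, and $(\Sigma+\sigma^2)^{-1}\le(\Sigma_j+\sigma^2)^{-1}$. Hence
$$\operatorname{tr}\mathcal W_h\le\dim\mathcal V_{J'}+\sum_j\operatorname{tr}\{\Sigma_j(\Sigma_j+\sigma^2)^{-1}\}.$$
We can write $\Sigma_j=\mathcal B\mathcal B^*$, where $\mathcal Bv=\partial_jh(z)v(z_j)$ acts on the Cameron–Martin space $H_0^1(0,1)$. The nonzero eigenvalues of $\Sigma_j$ are therefore those of the Rayleigh quotient $\int a_j^2v^2/\int v'^2$, with $a_j$ computed from $h$.

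We count them by Neumann bracketing. Split $[0,1]$ into $M$ equal intervals $E$, and let $\bar a_E=\max_Ea_j$. Suppose that, on each $E$, $v$ is orthogonal to the Neumann cosines of frequencies $\pi lM\le\bar a_E/\sqrt\mu$, $l\ge0$. Then $\int a_j^2v^2\le\mu\int v'^2$. Since $a_j$ is Lipschitz, the number of eigenvalues above $\mu$ satisfies
$$\mathcal N(\mu)\le M+\frac1{\pi\sqrt\mu}\Big(\int a_j+\frac CM\Big).$$
Using $\int_0^\infty x^{-1/2}(1+x)^{-2}dx=\pi/2$, we obtain
$$\operatorname{tr}\{\Sigma_j(\Sigma_j+\sigma^2)^{-1}\}=\int_0^\infty\frac{\sigma^2\mathcal N(\mu)}{(\mu+\sigma^2)^2}\,d\mu\le M+\frac1{2\sigma}\Big(\int a_j+\frac CM\Big).$$
With $M=\lceil\sigma^{-1/2}\rceil$ and Lemma 1(a), this yields
$$\sigma\operatorname{tr}\mathcal W_h\le\Lambda(h)/2+C\eta+o(1). \tag{14}$$

### 6.2 Asymptotic risk of a fixed filter

Put $\mathcal Q(g,h)=\mathbb E_{\mathcal L}\|\mathcal W_h\zeta\|^2+\mathbb E\|(1-\mathcal W_h)G_g\|^2$. Diagonalizing $\Sigma'$ shows that
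$$\operatorname{tr}\{(1-\mathcal W_h)\Sigma(1-\mathcal W_h)\}+\sigma^2\operatorname{tr}\mathcal W_h^2=\sigma^2\operatorname{tr}\mathcal W_h .$$
By (A.1), $G_h$ has the covariance of $(N+2)^{-1/2}\sum_j\partial_jh(z)B_j(\tau(z_j))$, with independent bridges. Replacing $\tau(z_j)$ by $z_j$ changes this process by $O(1/N)$ in root mean square. Together with Lemma 2(b) and (14), this gives
$$\mathcal Q(h,h)\le\{\Lambda(h)/2+C\eta+o(1)\}\sigma/N.$$

Choose $0<\gamma\le\eta$ with $\gamma^\vartheta\le\eta$, and suppose $\|\nabla(g-h)\|_\infty\le\gamma$. Lemma 1(c) gives $\mathbb E\|(1-\Pi)G_{g-h}\|^2\le C\eta\sigma/N$. Also $|\Lambda(g)-\Lambda(h)|\le d\eta$. Since $G_g=G_h+G_{g-h}$, Minkowski's inequality gives
$$\mathcal Q(g,h)\le\{\Lambda(g)/2+C\sqrt\eta+o(1)\}\sigma/N. \tag{15}$$

### 6.3 Asymptotic negligibility of the choice of filter

The set $\mathcal H$ is compact in $C^1$. Hence there is $\delta>0$ such that $g,h\in\mathcal H$ and $\|g-h\|\le2\delta$ imply $\|\nabla(g-h)\|_\infty\le\gamma$. Take a finite $\delta$-net $(h_l)\subset\mathcal H$ for the $L^2$ norm. Take also a Lipschitz partition of unity $(\chi_l)$ on $L^2$ such that, for $g\in\mathcal H$, $\chi_l(g)>0$ implies $\|g-h_l\|\le2\delta$. Define
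$$\tilde f=\sum_l\chi_l(\hat f_1)\,\mathcal W_{h_l}\hat f_0 .$$
On $\Omega$, let $\tilde m(X_0)$ be the value at $Z_0$ of the orthogonal projection of $\tilde f$ onto $\mathcal V_J$. Off $\Omega$, let it be zero.

By (6) and Lemma 2(b),
$$\tilde f-f=\sum_l\chi_l(\hat f_1)\{\mathcal W_{h_l}\zeta-(1-\mathcal W_{h_l})G_g\}+r'',$$
where $\|r''\|\le\|r'\|+\|r\|+\|(1-\Pi)g\|$. By (13), $\mathbb E_{\mathcal L}\|r''\|^2\le\{C\eta+o(1)\}\sigma/N$. By convexity and the conditional independence of $\zeta$, the mean squared norm of the sum is at most
$$\sum_l\mathbb E_{\mathcal L}\Big[\chi_l(\hat f_1)\big\{\mathbb E_{\mathcal L}\|\mathcal W_{h_l}\zeta\|^2+\|(1-\mathcal W_{h_l})G_g\|^2\big\}\Big]. \tag{16}$$

Each expression in braces has root mean square $O(\sigma/N)$, by (14) and Lemma 1(c). Lemma 2(a) and (6) give $\mathbb E_{\mathcal L}\|\hat f_1-g\|^2=o(1)$. By the Cauchy–Schwarz inequality, (16) therefore equals $\sum_l\chi_l(g)\mathcal Q(g,h_l)+o(\sigma/N)$, and (15) applies to every nonzero term.

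Projection onto $\mathcal V_J$ adds at most $C\rho_J$ to the mean squared error. Lemma 2(c), (13) and the bound on $\mathbb P(\Omega^c)$ now give
$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal H}\Big\{\frac n\sigma\mathcal R(\tilde m;g,F)-\frac{\Lambda(g)}2\Big\}\le C\sqrt\eta .$$
Letting $\eta=\eta_n\to0$ slowly proves the upper bound. For Gaussian errors $I=1$, and the matching lower bounds follow from Theorem 3.2(i) and Proposition 3.1. ■

**Proof of Proposition 3.5.** The lower bound holds because $c^X=1$ is allowed.

For the upper bound we use Theorem 3 of (Cohen, Davenport, and Leviatan 2013), in the following form. Consider $n$ i.i.d. pairs $(Z_i,Y_i)$ with regression function $\bar f$ bounded by $L$ and conditional variance at most $s^2$. Suppose that a finite-dimensional space $\mathcal V$ satisfies $\sup v^2\le K\,\mathbb Ev(Z)^2$ for all $v\in\mathcal V$, with $K\le cn/\log n$. Then least squares on $\mathcal V$, truncated at $\pm L$, has risk at most
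$$C\Big\{\inf_{v\in\mathcal V}\mathbb E(\bar f-v)^2(Z)+L^2n^{-2}+s^2\dim\mathcal V/n\Big\}.$$

In this proof, let $N=\lfloor n/2\rfloor$ and define $T$ and $f$ from $U_1,\dots,U_N$. Lemma 1 remains valid, since it uses only the law of each $T_j$. For $i=0$ and $i>N$, put
$$Z_{ij}=\frac{\#\{1\le i'\le N:X_{i'j}<X_{ij}\}+\omega_{ij}}{N+1},$$
with independent uniform $\omega_{ij}$. Given $T$, the pairs $(Z_i,Y_i)$, $i>N$, are i.i.d. The density of $Z_i$ is within a factor $c_0$ of $\prod_j\varpi_j(z_j)$, where the step function $\varpi_j$ takes the values $(N+1)(T_{j,s+1}-T_{j,s})$.

By Chernoff bounds for beta variables, the following hold with probability $1-O(n^{-2})$. All spacings are at most $C\log n/n$, and every interval of length at least $C\log n/n$ has $\varpi_j$-mass at least half its length. On this event, $|g(U_i)-f(Z_i)|\le C\log n/n$, and the density of $Z_i$ is at most $C\log^dn$.

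Let $2^J\le cn/\log n$. By Markov's inequality for polynomials, each polynomial piece exceeds half its maximum modulus on a subinterval of proportional length. Hence $\int v^2\varpi_j\ge c\int v^2$ for univariate piecewise polynomials of level $J$. Tensorizing and using Lemma 1(a), we may take $K=C2^J$ for $\mathcal V_J$.

The cited theorem and Lemma 1(b) now bound the risk by
$$C\{\rho_J\log^dn+\sigma^22^J/n+n^{-2}\log^2n\}.$$
Taking $2^J\asymp\min\{cn/\log n,\max(D_1,1/\sigma)\}$ completes the proof. ■
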